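# LUNAR: Batch-Optimal Online Learning to Rank in Time Nearly Linear in the Number of Documents

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning to rank is meant to deliver the quality of a batch ranker without retraining. Existing online rankers do not guarantee that their current model is close to batch-optimal, and pairwise ones spend time quadratic in the length of each list. This paper presents LUNAR, which removes both limitations. After every query it holds a linear model whose regularized loss on the whole history is within a factor $1+\varepsilon$ of the batch optimum. For $D$ documents with $d$ features, in lists of length at most $m$, its total training time is $\tilde O(Dd/\varepsilon+\mathrm{poly}(d,m,1/\varepsilon))$. On long streams and for fixed $\varepsilon$, this is the time needed to read the features, up to logarithmic factors. The dependence on margins, feature scales and regularization is logarithmic, and the feedback may depend on earlier models. The result covers RankSVM, the linear versions of RankNet, ListMLE and ListNet, and penalties for ties. To our knowledge, no such bound was known even for training RankSVM once, offline.

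## 1 Introduction

A search engine receives training queries continually, and retraining its ranker after each one is too expensive. Wang, Wan, Zhang and Hoi [20] therefore proposed SOLAR, which makes one update per preference pair. An update costs $O(d)$ in their first-order algorithm and $O(d^2)$ in their second-order one. On benchmarks, the resulting models were about as good as batch models. They left listwise losses and ties as open directions.

Their experiments raise a basic question. Can an online ranker be guaranteed to match the batch ranker at all times, at about the cost of reading its input?

There are two obstacles. First, whenever the model changes, any old query may become badly ranked. On nearly separable data a few such queries can dominate the objective. Uniform sampling misses them, and rescanning the history is too slow.

The second obstacle is specific to ranking. A list of $m$ documents is described by $md$ numbers, but it can generate order $m^2$ pairs. Even an ideal incremental classifier, spending $O(d)$ time per pair, would lose a factor of $m$. A listwise loss need not split into pairs at all.

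We answer the question affirmatively for long streams with LUNAR (Lazy Updates for Nearly-linear Anytime Ranking). It is a cutting-plane method whose iterates move slowly. For each target value of the objective, the model changes $\tilde O(d)$ times, but an average document changes its relative position in its list substantially only $\tilde O(1)$ times. We detect these changes by watching a sparse, evolving set of pairs.

Our contributions are: (i) an online algorithm that stays within $1+\varepsilon$ of the batch optimum, for pairwise and listwise losses, in time nearly linear in the number of documents; (ii) a cutting-plane method whose movement is small as measured by an arbitrary stream of convex functions; (iii) a data structure that tracks the worst pair of every list without enumerating pairs; and (iv) cumulative NDCG and MAP bounds for separable streams. The additive polynomial in the running time is large, so these are complexity results and we do not claim a practical system.

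Section 2 discusses earlier work. Section 3 describes the problem and the algorithm, and Section 4 analyzes it. Section 5 compares running times, and Section 6 concludes. The two longer proofs are in the appendices.

## 2 Related Work

Our work draws on learning to rank and on online and dynamic optimization.

### 2.1 Learning to Rank

Pairwise methods include RankSVM [13] and RankNet [6]. Listwise methods include ListNet [7], ListMLE [21] and SVM-MAP [22]. For the hinge and squared hinge losses, sorting gives a full gradient without enumerating pairs [14, 9], but many gradients are needed. Their number is polynomial in the conditioning parameters for the method of [14], and $\tilde O(d)$ for general cutting-plane methods [16].

Tall dense linear programs can be solved offline in nearly linear time [4, 3]. In the direct formulation of ranking, however, these programs have one row per pair.

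### 2.2 Online Learning

SOLAR [20] and the listwise perceptrons of [10] bound cumulative prediction loss. They do not bound the objective value of the current model. Incremental SVM training [8] maintains the exact optimum, with no nearly linear time bound. Continual finite-sum minimization [18] treats smooth strongly convex losses, with polynomial dependence on their parameters.

The closest results in dynamic optimization are those of Jiang, Peng and Weinstein [12] for least squares under adaptive insertions, and of Bhattacharya, Kiss and Saranurak [2] for packing and covering programs. The first relies on quadratic structure and the second on nonnegative coefficients. Ranking losses have neither.

We use several known ideas:

- inscribed ellipsoids [19, 15] and shallow cuts [11];
- regularized centers that move little, as in nested convex body chasing [5];
- heavy-hitter sketches over dyadic time windows, as in [4, 3];
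- heaps of moving points, as in kinetic data structures [1].

The new ingredients are the truncated convex potential of Section 3.3, the ranking witnesses of Section 3.2, and the proof that these pay for a sparse set of monitored pairs.

## 3 LUNAR — Online Learning to Rank

### 3.1 Problem Formulation

Query $t$ has at most $m$ documents, with feature vectors $x_i\in\mathbb R^d$. The learner ranks them by the scores $w\cdot x_i$ and then receives a convex loss $\ell_t:\mathbb R^d\to[0,\infty)$. The batch objective and its optimum are

$$P_t(w)=\tfrac12\|w\|^2+\sum_{s\le t}\ell_s(w),\qquad P_t^*=\min_wP_t(w).$$

A *block* $b=(A_b,B_b)$ consists of two nonempty, possibly overlapping, sets of documents from one query. Its size is $|b|=|A_b|+|B_b|$, and its *margin* is

$$\gamma_b(w)=\min_{i\in A_b}w\cdot x_i-\max_{j\in B_b}w\cdot x_j .$$

**Definition.** A *$\kappa$-cover* of $\ell_t$ is a family of blocks $b$ and convex, nonincreasing, nonconstant functions $g_b$ tending to $0$ at $+\infty$, such that for all $w$

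$$\sum_b g_b(\gamma_b(w))\le \ell_t(w)\le\kappa\sum_b g_b(\gamma_b(w)).\tag{1}$$

The cover may be crude, because $\kappa$ affects the leading term of the running time only logarithmically. Write $z_+=\max(z,0)$ and $\sigma_i=w\cdot x_i$, and let $y_i$ be the relevance grades.

**Proposition 1.** *Each loss below, multiplied by any $C>0$, has a $\kappa$-cover in which every document lies in $O(\log m)$ blocks.*

| Loss | Formula | $\kappa$ |
|---|---|---|
| Pairwise, with $g$ the hinge, squared hinge or logistic loss | $\sum_{y_i>y_j}g(\sigma_i-\sigma_j)$ | $m^2$ |
| ListMLE | $\sum_i\log\sum_{j\ge i}e^{\sigma_j-\sigma_i}$ | $m^3$ |
| ListNet, with target probabilities $p_i\ge p_0>0$ | $\sum_ip_i\log\sum_je^{\sigma_j-\sigma_i}$ | $m/p_0$ |
| Ties | $\sum_{y_i=y_j}(\lvert\sigma_i-\sigma_j\rvert-1)_+$ | $m^2$ |

*Proof.* Take $C=1$, and discard queries whose loss is identically zero.

For pairwise losses, split the distinct grades into an upper and a lower half. Form the block of upper against lower documents, and recurse on both halves. The blocks partition the preference pairs, and $g(\gamma_b)$ is the largest pair loss in $b$. Take $g_b=g$.

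For the next two rows, let $g(z)=\log(1+e^{-z})$. For ListMLE, apply the same splitting to the target order, which gives at most $m$ blocks. The loss is at least each $g(\gamma_b)$ and at most the pairwise logistic loss. Take $g_b=g/m$.

For ListNet, use one block with $A_b=B_b$ equal to the whole list. The loss lies between $p_0g(\gamma_b)$ and $m\,g(\gamma_b)$.

For ties, use one block with $A_b=B_b$ per grade, and $g_b(z)=(-z-1)_+$. ∎

A sum of losses is covered by the union of their covers.

**Conventions.** The learner knows an upper bound $N$ on the total size of all blocks. In Proposition 1, $N=O(D\log m)$ for $D$ documents.

A number $U\ge2$ bounds all $\|x_i\|$ and $\ell_t(0)$. The functions $\ell_t$ and $g_b$ are $U(1+R)$-Lipschitz on the ball of radius $R$ about the origin, for every $R$. A value and a subgradient of $\ell_t$ cost $\mathrm{poly}(m,d)$ time. We count real arithmetic operations, and charge unit cost for random draws, elementary functions, and evaluating or inverting $g_b$. Queries and losses may depend on all earlier models.

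Fix $\varepsilon\in(0,1/20]$, a floor $\zeta\in[1/U,U]$ and a failure probability $\delta\in(0,1)$. Let

$$L=c\log\big(NdU\kappa/(\varepsilon\delta)\big),$$

rounded up, where $c$ is a large absolute constant. The notation $\tilde O$ hides powers of $L$.

The algorithm runs in *phases*. A phase has a threshold $\theta\in[\zeta,2NU]$ and a *target set* $T=\{u:P_t(u)\le\theta\}$, which shrinks as queries arrive. The phase maintains a polytope $K\supseteq T$, starting from the cube $\mathcal C=[-\sqrt{2\theta},\sqrt{2\theta}]^d$.

### 3.2 Monitoring the Documents

Let $R_0=2U\sqrt{2\theta d}$, which bounds every $|\gamma_b|$ on $\mathcal C$. For a block $b$, put $\tau_b=\theta|b|/N$ and define $c_0>c_1>\cdots$ by $g_b(c_k)=2^k\tau_b$. For each $k$ with $c_k\ge-R_0$, we create a *monitor* for the function

$$r(u)=\frac{c_k-\gamma_b(u)}{c_k-c_{k+1}}.$$

There are at most $L$ monitors per block. A monitor has $|b|$ *items*, with affine values

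$$v_i(u)=\frac{u\cdot x_i}{c_k-c_{k+1}}\quad(i\in A_b),\qquad v_j(u)=\frac{c_k+u\cdot x_j}{c_k-c_{k+1}}\quad(j\in B_b).$$

A document in both sets gives two items. Thus $r=\max_{B_b}v-\min_{A_b}v$. The worst violation involving a given item is

$$\rho_i=\max_{B_b}v-v_i\quad(i\in A_b),\qquad \rho_j=v_j-\min_{A_b}v\quad(j\in B_b).$$

The functions $r$ and $\rho_f$ are convex, and $\rho_f\le r$ for every item $f$. Convexity of $g_b$ gives

$$r_+\le 1+g_b(\gamma_b)/\tau_b.\tag{2}$$

The Lipschitz assumption gives $c_k-c_{k+1}\ge\min\{1,\tau_b/(U(2+R_0))\}$. Hence $|r|$ and $|\rho_f|$ are at most $e^L-1$ on $\mathcal C$.

Define

$$\varphi(z)=2z_+-\log(1+|z|)+L .$$

This function is increasing and convex, with $\varphi''(z)=(1+|z|)^{-2}$. Each item $f$ contributes two *witnesses*, $\varphi\circ\rho_f$ and $\varphi\circ r$. We list all witnesses, with repetitions, as $\psi_1,\psi_2,\dots$. They are convex and nonnegative on $\mathcal C$, and there are at most $n=2NL$ of them.

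Appendix B shows how to maintain, at the current model $w$, an estimate $\hat r$ for each monitor with

$$|\hat r-r(w)|\le0.002\,(1+|r(w)|).\tag{3}$$

**Proposition 2.** *On $T$ we have $\frac1n\sum_i\psi_i\le2L$. Moreover, the estimates (3) yield numbers $\bar\ell_s$ with*

$$\ell_s(w)\le\bar\ell_s,\qquad S:=\sum_{s\le t}\bar\ell_s\le4\kappa\,(P_t(w)+\theta).\tag{4}$$

*Proof.* On $T$, (1) gives $\sum_bg_b(\gamma_b)\le\theta$, where the sum is over the blocks of all queries. By (2),

$$\sum_i\psi_i\le\sum_b2L|b|\big(L+2+2g_b(\gamma_b)/\tau_b\big)\le n(L+4)\le 2Ln.$$

Flag a monitor when $\hat r\ge1/2$. Then $r\ge1$ forces a flag, and a flag implies $r>0$. Let $k$ be the largest flagged index of block $b$, with $k=-1$ if there is none. The number $\bar g_b=2^{k+2}\tau_b$ satisfies

$$g_b(\gamma_b(w))\le\bar g_b\le4\big(g_b(\gamma_b(w))+\tau_b\big).$$

Set $\bar\ell_s=\kappa\sum_b\bar g_b$, summing over the blocks of query $s$, and apply (1). ∎

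### 3.3 Moving the Model

We want to regularize the model by the average witness. A few huge terms can dominate this average and prevent its estimation by sampling, so we truncate the witnesses in a way that preserves convexity. Set

$$\eta=\frac1{1000d},\qquad \nu=\frac{\eta}{6L},\qquad \Lambda=\frac{128d^{3/2}}{\nu},\qquad H=\frac{14dL\Lambda}{\eta},$$

and define

$$\psi^K(u)=\sup\{a(u):a\text{ affine},\ a\le\psi\text{ on }\mathcal C,\ |a|\le H\text{ on }K\}.$$

This function is convex, satisfies $0\le\psi^K\le\min(\psi,H)$ on $K$, and can only increase when $K$ shrinks. For an ellipsoid $E\subseteq K$, let

$$\Phi=\frac1n\sum_i\psi_i^K,\qquad V(E)=\log\frac{\mathrm{vol}\,\mathcal C}{\mathrm{vol}\,E},\qquad \Psi(E)=\Phi(\text{center of }E)+\frac{V(E)}d .$$

Let $\Psi^*$ be the minimum of $\Psi$, and let $\mathbb B$ be the unit ball. The procedure NEXT is as follows.

1. Estimate the inradius of $K$. Either certify that it is below $r_0=e^{-L/2}$ and *stop the phase*, or certify that it is at least $r_0/2$.
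2. Find $E^\circ\subseteq K$ minimizing $V$ to within $\eta$. Use affine coordinates in which $E^\circ=\mathbb B$.
3. From a fresh uniform sample of truncated witnesses, form a convex estimate $\hat\Phi$ with $|\hat\Phi-\Phi|\le\eta$ on $K$.
4. If $\hat\Phi>3L$ at one of the points $\pm e_k/8$, take an affine minorant $a$ of $\hat\Phi$ that exceeds $2L+1$ there. Add the constraint $a\le2L+1$ to $K$ and return to step 1.
5. Using $\hat\Phi$, find $E'=p+M\mathbb B\subseteq K$, with $M$ symmetric positive definite, such that $\Psi(E')\le\Psi^*+3\eta$.
6. Return the model $w=(1-\nu)p$ and the $2d$ *probes* $Z=\{w\pm\nu e_k/8\}$, converted to the original coordinates.

### 3.4 Testing the Model

The procedure TEST either accepts $w$ or removes a probe from $K$. Let $a_s$ be a supporting affine function of $\ell_s$ at $w$. With $\Gamma=2d/\varepsilon$, define

$$\lambda_s=\min\Big\{1,\frac{\Gamma\bar\ell_s}{\max_Za_s}\Big\},\qquad F(u)=\tfrac12\|u\|^2+\sum_{s\le t}\lambda_s\,a_s(u)_+ ,$$

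where $\lambda_s=1$ if the denominator is zero. Then $F\le P_t$.

TEST draws fresh queries with probabilities $\bar\ell_s/S$, and computes $a_s$ and $\lambda_s$ only for those. It forms the importance-weighted estimate $\hat F$, using enough samples that $|\hat F-F|\le\alpha:=\varepsilon S/(4\kappa)$ on $K$.

It accepts if $\hat F\le\theta+\alpha$ on $Z$. Otherwise it takes a supporting affine function $a$ of $\hat F$ at a violating probe, and adds the constraint $a\le\theta+\alpha$ to $K$.

**Algorithm 1: LUNAR**

```
START:  K <- cube; define the witnesses of all stored queries
        (w, Z) <- NEXT; build all monitors at w; REPAIR
REPAIR: while TEST does not accept:
            (w, Z) <- NEXT; move all monitors to w
Whenever NEXT stops the phase: theta <- (1 + eps) theta; go to START

theta <- zeta; START
for t = 1, 2, ... do
    rank query t by w; receive its loss and cover
    add its witnesses and build its monitors at w
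    if S has grown by eps * theta since the last acceptance: REPAIR
end for
```

## 4 Theoretical Analysis

Every sample or sketch estimate is given failure probability at most $e^{-L}$. The bounds below show that only $\mathrm{poly}(N,d,\kappa,L,1/\varepsilon)$ estimates are made before a first failure. All of them therefore succeed with probability at least $1-\delta$, and we argue on this event.

We measure movement by the midpoint gap

$$J_\psi(u,u')=\tfrac12\psi(u)+\tfrac12\psi(u')-\psi\big(\tfrac{u+u'}2\big).$$

Let $w_0,w_1,\dots$ be the models returned by NEXT in one phase. Let $n_j$ be the number of witnesses present when $w_j$ is computed.

**Lemma 4.1.** *In each phase:*

*(a) NEXT removes no point of $T$. It returns at most $600dL+1$ models, and each call takes $\mathrm{poly}(d,m,L)$ time.*

*(b) Every affine function $a$ with $a(w)\ge0$ satisfies $\max_K|a|\le\Lambda\max_Za$.*

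*(c) For every family of index intervals $[j,j']$ with disjoint interiors,*

$$\sum_{[j,j']}\ \sum_{i\le n_j}\min\{1,J_{\psi_i}(w_j,w_{j'})\}\le7Ln.$$

The proof is in Appendix A. Part (c) is the key estimate: an average witness accumulates a gap of $O(L)$ over as many as order $dL$ moves. The next lemma converts this into running time.

**Lemma 4.2.** *The estimates (3) can be maintained throughout a phase in $\tilde O(Nd)$ time.*

The proof is in Appendix B.

**Lemma 4.3.** *TEST removes no point of $T$ and evaluates $\mathrm{poly}(d,\kappa,1/\varepsilon,L)$ losses. If it accepts, then $P_t(w)\le(1+6\varepsilon)\theta$.*

*Proof.* Lemma 4.1(b) gives $|\lambda_sa_s|\le\Lambda\Gamma\bar\ell_s$ on $K$. Each importance-weighted term thus takes values in $[0,\Lambda\Gamma S]$. It is also $2\Lambda\Gamma S/r_0$-Lipschitz, since $K$ contains a ball of radius $r_0/2$. Hoeffding's inequality on a net of size $e^{O(dL)}$ shows that $O(dL(\Lambda\Gamma\kappa/\varepsilon)^2)$ samples suffice. On $T$ we have $\hat F\le P_t+\alpha\le\theta+\alpha$, so the cut is valid.

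Suppose TEST accepts, and let $\mu=\max_ZF\le\theta+2\alpha$. Since $w$ is the mean of $Z$, we have $F(w)\le\mu$. A query with $\lambda_s=1$ contributes exactly $\ell_s(w)$ to $F(w)$. A query with $\lambda_s<1$ contributes $\Gamma\bar\ell_s\ge\Gamma\ell_s(w)$ to $F$ at some probe. Queries of the second kind therefore have total loss at most $2d\mu/\Gamma=\varepsilon\mu$. By (4),

$$P_t(w)\le(1+\varepsilon)\mu\le(1+\varepsilon)\big(\theta+2\varepsilon\theta+2\varepsilon P_t(w)\big).$$

Rearranging, with $\varepsilon\le1/20$, proves the claim. ∎

**Theorem 1.** *Suppose the losses have $\kappa$-covers of total size at most $N$. With probability at least $1-\delta$, even on an adaptive stream, the model $w$ held by LUNAR after every query $t$ satisfies*

$$P_t(w)\le(1+10\varepsilon)\max\{P_t^*,\zeta\},$$

*and the total training time is*

$$\tilde O\big(Nd/\varepsilon+\mathrm{poly}(d,m,\kappa,1/\varepsilon)\big).$$

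*The model changes $\tilde O(d/\varepsilon)$ times. The losses $\ell_t$ are evaluated only $\mathrm{poly}(d,\kappa,1/\varepsilon,L)$ times in total.*

*Proof.* Suppose $P_t^*\le(1-\varepsilon)\theta$. By the Lipschitz assumption and the choice of $L$, the ball of radius $r_0$ about the minimizer lies in $T\subseteq K$, so the phase cannot stop. Since $P_t^*$ is nondecreasing in $t$, every phase after the first has

$$\theta\le\frac{1+\varepsilon}{1-\varepsilon}P_t^*.$$

As $P_t^*\le P_t(0)\le NU$, there are $O(L/\varepsilon)$ phases, and $\theta\le2NU$ as assumed.

Since the last acceptance, the loss at $w$ has grown by at most the growth of $S$, which is below $\varepsilon\theta$. Lemma 4.3 gives $P_t(w)\le(1+7\varepsilon)\theta$. The accuracy claim follows from $(1+7\varepsilon)(1+\varepsilon)/(1-\varepsilon)\le1+10\varepsilon$.

At an acceptance, (4) gives $S\le10\kappa\theta$. Between two tests of the same model, $S$ grows by at least $\varepsilon\theta$. Each model is therefore tested $O(\kappa/\varepsilon)$ times. Recomputing the numbers $\bar\ell_s$ and their prefix sums costs $\tilde O(N)$ per move, and a phase has $O(dL)$ moves. Adding the costs in Lemmas 4.1–4.3 over all phases completes the proof. ∎

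For the three pairwise losses of Proposition 1, the floor $\zeta$ can be removed. Either $\|w\|\ge1/(4U)$, or every pair has score difference at most $1/2$ and loss at least $C/4$. Hence $P_t^*\ge\min\{1/(32U^2),C/4\}$ once a pair has arrived. Choosing this value as $\zeta$, and then enlarging $U$ to meet the conventions, gives a purely multiplicative guarantee.

We next consider the cumulative IR measures of [20]. These average NDCG and average precision over $Q$ queries, each ranked before its feedback arrives.

**Theorem 2.** *Suppose $\|x_i\|\le R$, and some unit vector $u$ satisfies $u\cdot(x_i-x_j)\ge\gamma$ on every preference pair, for a known $\gamma>0$. LUNAR can be configured so that, with probability at least $1-\delta$, its model orders all past preference pairs correctly after every query, and*

$$\mathrm{NDCG}\ge1-\frac{600dL}{Q},\qquad \mathrm{MAP}\ge1-\frac{600dL}{Q}.$$

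*The training time is $\tilde O(Dd+\mathrm{poly}(d,m))$, and $L$ depends logarithmically on $R/\gamma$.*

*Proof.* Rescale so that $R=1$. Take $\varepsilon=1/20$ and $\zeta=\gamma^{-2}$. With the pairwise blocks of Proposition 1, let $\ell_t=4\zeta\sum_b(1-\gamma_b)_+$, so that $\kappa=1$.

Since $P_t(u/\gamma)=\zeta/2$, the first phase never stops. Thus $P_t(w)\le1.35\zeta$, which forces every past block to have positive margin. An imperfectly ranked query has a block of nonpositive margin, so it forces a change of model. By Lemma 4.1(a), this happens at most $600dL$ times. Both measures equal $1$ on all other queries. ∎

Mistake bounds of this order are classical consequences of cutting-plane methods [17]. Theorem 2 adds consistency with the entire history, in nearly linear total time.

## 5 Batch vs. Online Learning

We report no experiments. Table 1 compares the leading terms of the running times for $D$ documents in lists of length $m$, under hinge-type pairwise losses. Additive polynomials in $d$, $m$ and $1/\varepsilon$ are omitted.

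Table 1: Training time on long streams.

| Method | Leading term | Near-optimal batch objective |
|---|---|---|
| SOLAR-I [20] | $O(Dmd)$ | not guaranteed |
| SOLAR-II [20] | $O(Dmd^2)$ | not guaranteed |
| Structural cutting planes [14] | $\tilde O(Dd)$ times a condition-dependent factor | one data set |
| Cutting planes [16], with sorting | $\tilde O(Dd^2)$ | one data set |
| Linear programming on pairs [3], unregularized | $\tilde O(Dmd)$ | one data set |
| LUNAR | $\tilde O(Dd/\varepsilon)$ | every prefix |

The methods of [16] and [3] depend only logarithmically on $1/\varepsilon$ and have much smaller additive terms. For fixed accuracy and sufficiently many queries, LUNAR's bound for all prefixes together is smaller than their bounds for a single prefix.

## 6 Conclusions and Future Work

On long streams, a linear ranker can be kept within any fixed relative error of the batch optimum at nearly the cost of reading the documents. This holds for pairwise losses, for the listwise losses of Proposition 1, and with ties.

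Three limitations suggest further work: (i) the additive polynomial is large and depends on the list length; (ii) LUNAR stores all past feature vectors, whereas SOLAR stores none; and (iii) we do not know a suitable cover for structured losses such as SVM-MAP [22].

## Appendix A: Proof of Lemma 4.1

Write $E^{(k)}$ for the dilation of $E$ by a factor $k$ about its center. The following fact adapts the argument behind Khachiyan's inequality for inscribed ellipsoids [15].

**Lemma A.1.** *Let $E,E'\subseteq K$ be ellipsoids. Some ellipsoid in $K$ is centered at the midpoint of their centers and has $V\le\frac12V(E)+\frac12V(E')$. If $E^{(1/8)}\not\subseteq E'$, this bound can be lowered by $1/130$.*

*Proof.* Choose affine coordinates with $E=p+G\mathbb B$ and $E'=-p+G^{-1}\mathbb B$, where $G$ is positive diagonal. The geometric mean of their volumes is $\mathrm{vol}\,\mathbb B$. The ellipsoid $\frac12(G+G^{-1})\mathbb B$ lies in $K$ and has at least this volume. If a diagonal entry of $G$ lies outside $[1/2,2]$, its volume is larger by a factor of at least $5/4$.

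Otherwise, $E^{(1/8)}\subseteq p+\frac14\mathbb B$ and $E'\supseteq-p+\frac12\mathbb B$. Non-containment then gives $\|p\|>1/8$. The support function $h$ of $K$ satisfies

$$h(z)-p\cdot z\ge\|Gz\|,\qquad h(z)+p\cdot z\ge\|G^{-1}z\|.$$

Multiplying and applying Cauchy–Schwarz gives $h(z)\ge\sqrt{\|z\|^2+(p\cdot z)^2}$. So $K$ contains an ellipsoid centered at the origin whose volume is $\sqrt{1+\|p\|^2}\ge e^{1/130}$ times that of $\mathbb B$. ∎

**Cuts in step 4.** By Proposition 2, $\hat\Phi\le2L+\eta$ on $T$, so these cuts preserve $T$. Apply Lemma A.1 to $E^\circ$ and the largest ellipsoid remaining after a cut. It shows that $\min V$ increases by at least $1/65-\eta\ge1/100$. Whenever step 2 is reached, $0\le\min V\le dL$. Hence a phase makes $O(dL)$ such cuts.

**The returned point.** On reaching step 5, we have $\Phi\le4L$ at the points $\pm e_k/8$, and hence at the origin. Therefore $\Psi^*\le\Psi(E^\circ)\le6L$. Associate with the returned model the ellipsoid

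$$E=(1-\nu)p+\big((1-\nu)M+\nu I\big)\mathbb B\subseteq K.$$

It contains $w+\nu\mathbb B$, so $Z\subseteq E^{(1/8)}$. Each probe is a convex combination of $p$ and a point $\pm e_k/8$. Convexity of $\Phi$ and of $-\log\det$ gives

$$\Psi(E)\le\Psi^*+3\eta+6L\nu=\Psi^*+4\eta,\qquad \max_Z\Phi\le7L.\tag{5}$$

**Number of models.** Use the subscript $j$ for objects at the time $w_j$ is returned. Witnesses are only added and $K$ only shrinks, so $\Psi_j\le\Psi_{j+1}$ on ellipsoids in $K_{j+1}$.

TEST removes a probe before NEXT is called again. The minimizer of $\Psi_{j+1}$ therefore does not contain $E_j^{(1/8)}$. Lemma A.1 and (5) give

$$\Psi_j^*\le\tfrac12(\Psi_j^*+4\eta)+\tfrac12\Psi_{j+1}^*-\frac1{130d}.$$

Thus $\Psi_{j+1}^*\ge\Psi_j^*+1/(100d)$. Since $0\le\Psi_j^*\le6L$, at most $600dL+1$ models are returned.

**Time.** The polytope $K$ has $O(dL)$ constraints. Each $\psi_i^K$ takes values in $[0,H]$ on $K$ and is $2H/r_0$-Lipschitz in the original coordinates. Sample indices uniformly from $\{1,\dots,n\}$, treating absent witnesses as zero. Hoeffding's inequality and a net show that $O(dLH^2/\eta^2)$ samples suffice in step 3.

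We use the standard consequence of the ellipsoid method [11] that a Lipschitz convex program with weak evaluation and separation oracles can be solved in polynomial time. The polynomial is in the dimension and in the logarithms of the outer radius, the inverse inner radius, the Lipschitz constant and the inverse accuracy.

Evaluating $\psi^K$ is such a program in the $d+1$ coefficients of $a$. Its feasible set has outer radius $e^{O(L)}$ and contains a ball of radius $e^{-O(L)}$ about the constant function $-H/2$. Separation amounts to minimizing $\psi-a$ on $\mathcal C$ and optimizing $a$ on $K$. A nearly optimal $a$ also supplies the affine minorants needed in steps 4 and 5.

Steps 2 and 5 are convex programs in the center and matrix of an ellipsoid. We may restrict to $V\le7dL$, so all axes have length at least $e^{-O(dL)}$. One witness evaluation costs $O(md)$. This proves (a).

**Proof of (b).** Let $E^*$ be the largest ellipsoid in $K$. Then $(E^*)^{(1/8)}\subseteq E^\circ$, since otherwise Lemma A.1 would produce a larger one. John's theorem gives $K\subseteq(E^*)^{(d)}$. So $K$ has diameter at most $16d$ in the coordinates of step 2. In those coordinates,

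$$\max_K|a|\le a(w)+16d\|\nabla a\|,\qquad \max_Za\ge a(w)+\frac{\nu\|\nabla a\|}{8\sqrt d}.$$

The definition of $\Lambda$ now gives (b).

**Proof of (c).** Call a witness *inexact* at $w$ if $\psi^K(w)<\psi(w)$. A supporting affine function $a$ of such a witness at $w$ must have $\max_K|a|>H$. Since $\psi\ge0$ on $\mathcal C$, the function $Ha/\max_K|a|$ is admissible in the definition of $\psi^K$. By (b), $\psi^K\ge H/\Lambda$ at some probe. By (5), the number of inexact witnesses is therefore at most

$$n\cdot2d\cdot7L\cdot\Lambda/H=\eta n.$$

Fix $j<j'$, and let $\bar w$ be the midpoint of $w_j$ and $w_{j'}$. For $i\le n_j$, put

$$G_i=\tfrac12\psi_i^{K_j}(w_j)+\tfrac12\psi_i^{K_{j'}}(w_{j'})-\psi_i^{K_j}(\bar w).$$

Convexity and monotonicity of the truncation give $G_i\ge0$. If $\psi_i$ is exact at both points, then $G_i\ge J_{\psi_i}(w_j,w_{j'})$.

Lemma A.1 gives $\Psi_j^*\le\Phi_j(\bar w)+(V(E_j)+V(E_{j'}))/(2d)$. Together with (5), this yields

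$$\frac1n\sum_{i\le n_j}G_i\le\tfrac12\Psi_j(E_j)+\tfrac12\Psi_{j'}(E_{j'})-\Psi_j^*\le\tfrac12(\Psi_{j'}^*-\Psi_j^*)+4\eta.$$

Charging $1$ for each witness that is inexact at either point, we obtain

$$\frac1n\sum_{i\le n_j}\min\{1,J_{\psi_i}(w_j,w_{j'})\}\le\tfrac12(\Psi_{j'}^*-\Psi_j^*)+6\eta.$$

Over at most $600dL$ intervals with disjoint interiors, the right side sums to at most $3L+3.6L\le7L$. ∎

## Appendix B: Proof of Lemma 4.2

An object created while the model is $w_j$ is said to be *born at time $j$*. A *dyadic interval* of level $k$ has the form $[a2^k,(a+1)2^k]$ for an integer $a\ge0$. By Lemma 4.1(a), a phase has at most $L$ levels, and every index interval splits into at most $2L$ dyadic intervals. There are at most $NL$ items.

**Step 1: items move little.** For an item $f$, define its *depth* $r-\rho_f\ge0$ and its *scale*

$$s_f=1+|r|+(r-\rho_f).$$

The scale is at least $1+|r|$ and at least $1+|\rho_f|$. For an interval $I=[j,j']$, let

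$$\Delta_f(I)=|\rho_f(w_{j'})-\rho_f(w_j)|+|r(w_{j'})-r(w_j)|,\qquad \chi_f(I)=\min\Big\{1,\frac{\Delta_f(I)^2}{s_f(w_j)^2}\Big\}.$$

For real $z,z'$, put $q=|z-z'|/(1+|z|)$. The formula for $\varphi''$ gives

$$J_\varphi(z,z')\ge\frac{q^2}{8(1+q)^2}\ge\frac{\min\{1,q^2\}}{32}.$$

Since $\varphi$ is increasing, $J_{\varphi\circ\rho}(u,u')\ge J_\varphi(\rho(u),\rho(u'))$ for every convex $\rho$. Hence $\chi_f(I)$ is at most $64$ times the sum of $\min\{1,J_\psi(w_j,w_{j'})\}$ over the two witnesses of $f$.

Apply Lemma 4.1(c) to each level. An item born exactly at the left endpoint may not be covered by that lemma, but this adds at most $1$ per item and level. Thus

$$X:=\sum_{\text{dyadic }I=[j,j']}\ \ \sum_{f\text{ born by time }j}\chi_f(I)=\tilde O(N).\tag{6}$$

**Step 2: a sparse set of pairs.** Each item has a *key* $k_f$, which is a power of two. At birth we evaluate all items of the monitor exactly and choose $k_f\le s_f<2k_f$. After every move we restore the invariant $s_f\le5k_f$.

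The items of a monitor are kept in a binary min-heap ordered by key. Every non-root item $f$, with parent $f'$, has a *wire*: the affine function $v_f-v_{f'}$. Its *tolerance* is $\beta k_f$, where $\beta=\xi/(16L)$ and $\xi=1/1000$. A wire is replaced, and evaluated exactly, when the key or the parent of $f$ changes. One key change replaces $O(L)$ wires.

Step 4 keeps the value of every wire to within its tolerance. Keys do not increase towards the root. Summing along heap paths therefore estimates $v_f-v_{\rm root}$ with error at most $\xi k_f/16$. These differences suffice, because $r$, the depths and the scales are invariant under a common shift of the values.

**Step 3: recovering the scales after a move.** Suppose each item's estimate has error at most $\xi(s_f+h)$, for some $h\ge0$. An item at depth $e$ then has error at most $\xi(1+|r|+h)+e$, and the extreme items have depth zero. So both $\max_{B_b}v$ and $\min_{A_b}v$ are estimated to within $\xi(1+|r|+h)$. The resulting estimates satisfy

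$$|\hat r-r|\le2\xi(1+|r|+h),\qquad |\hat s_f-s_f|\le4\xi(s_f+h).\tag{7}$$

Process the $O(L)$ possible keys $h$ in decreasing order. At stage $h$, compute all $\hat s_f$ from the current estimates. Then evaluate $v_f-v_{\rm root}$ exactly for each item with $k_f=h$ and $\hat s_f<h/8$.

We claim that after its stage, each item has error at most $\xi s_f$. By induction, at stage $h$ this holds for all larger keys. The other items have error at most $\xi h$, so (7) applies. An item of key $h$ that is not evaluated has $s_f\ge h/16$ by (7). Its error is thus at most $\xi h/16\le\xi s_f$, which proves the claim. Inequality (7) also shows that every evaluated item has $s_f<h/7$.

After the last stage, (7) holds with $h=0$. This proves (3) and gives $|\hat s_f-s_f|\le0.004s_f$.

Now give every item with $\hat s_f\notin[k_f/4,4k_f]$ a new key satisfying $k_f\le\hat s_f<2k_f$, and repair the heap. This restores $s_f\le5k_f$. Every item that was evaluated exactly receives a new key, so its $O(d)$ cost can be charged to a key change. The remaining work in the stages is scalar. It takes $\tilde O(N)$ time per move over all monitors, and hence $\tilde O(Nd)$ per phase.

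Between consecutive key assignments to $f$, the true scale changes by a factor of at least $1.9$. On one dyadic piece $I$ of that period, $\log s_f$ therefore changes by at least $1/(4L)$. Since $s_f$ changes by at most $2\Delta_f(I)$ on $I$, we get $\chi_f(I)\ge(16L)^{-2}$. Different periods use different pieces. By (6), there are $O(L^2X)=\tilde O(N)$ key changes, and so $\tilde O(N)$ wires are ever created.

**Step 4: maintaining the wires.** Give each item a slot. Slot $f$ holds the gradient $z_f$ of its current wire divided by the tolerance, or zero if it has no wire. Draw independent vectors $\pi_f\sim\mathcal N(0,I_q/q)$, where now $q=O(L)$. In a balanced binary tree over the slots, each node stores $\sum_f\pi_fz_f^\top$, summed over the slots below it. Replacing a wire costs $\tilde O(d)$.

Given a displacement $u$, put $y_f=z_f\cdot u$. By Gaussian concentration, a node estimates the sum of $y_f^2$ below it to within a factor of two, in $\tilde O(d)$ time. To find all slots with $|y_f|\ge\vartheta:=1/(2L)$, descend through the nodes whose estimate is at least $\vartheta^2/2$, and check the leaves exactly. At each depth, at most $4\vartheta^{-2}\sum_f\min\{1,y_f^2\}$ nodes are expanded. The search therefore costs

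$$\tilde O\Big(d+d\sum_f\min\{1,y_f^2\}\Big).\tag{8}$$

On moving to $w_{j'}$, and before Step 3, run this search with $u=w_{j'}-w_j$ for every dyadic interval $[j,j']$ ending at $j'$. Re-evaluate every wire found. The period since a wire's last evaluation splits into at most $2L$ dyadic intervals. On each of them, it changed by less than $\vartheta$ times its tolerance. Its stored value is thus within tolerance, as Step 2 requires.

The sketches remain valid on adaptive streams. Consider an ideal execution in which every search returns the exact answer. Its wires and displacements are independent of the $\pi_f$, so a union bound shows that all its node estimates are accurate. On that event the real searches return the same answers, and the two executions coincide by induction.

**Step 5: total cost of the searches.** Fix a dyadic interval $I=[j,j']$. A wire born at a time in $[j,j')$ contributes at most $1$ to the sum in (8). This happens at most once per wire and level, for a total of $\tilde O(N)$.

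Every other current wire was a heap edge at time $j$, joining some item $f$ to its parent $f'$. As a function, it equals

$$\pm(\rho_f-\rho_{f'})\qquad\text{or}\qquad\pm(\rho_f+\rho_{f'}-r),$$

according to whether the two items lie on the same side of the block. It therefore changes by at most $\Delta_f(I)+\Delta_{f'}(I)$. Both scales at $w_j$ are at most $5k_f$, because $k_{f'}\le k_f$. Hence

$$\min\{1,y_f^2\}\le50\beta^{-2}\big(\chi_f(I)+\chi_{f'}(I)\big).$$

Every item meets at most three heap edges. Summing over all dyadic intervals gives at most $150\beta^{-2}X=\tilde O(N)$.

There are $O(dL)$ searches, so the first term of (8) contributes $\tilde O(d^2)$ in total. This is $\tilde O(Nd)$ when $N\ge d$. When $N<d$, all slot gradients lie in the span of the at most $N$ feature vectors seen. We can avoid treating this case separately by taking the upper bound $N$ to be at least $d$, which we do throughout. This changes only the additive polynomials in Theorems 1 and 2. The searches thus cost $\tilde O(Nd)$, which completes the proof. ∎
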